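# The level of conditional tests for elliptical symmetry based on S-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianco, Boente and Rodrigues (2015) test for elliptical symmetry by standardizing the data with robust estimators and calibrating a sine statistic through random rotations. We ask whether the version built on S-estimators keeps its nominal level throughout the null hypothesis. It does not when the loss has a finite rejection point, as Tukey's biweight does. In every dimension $p\ge2$ and for every breakdown point, there are smooth spherical laws at which the asymptotic rejection probability is arbitrarily close to $1/2$, whatever the nominal level. For the losses $1-(1+r^2)^{-a}$, we find exactly the exponents and breakdown points that make the S-functional Fisher-consistent at every elliptical law. Apart from one boundary case, the test is then correctly calibrated. At 50% breakdown the condition is $a\le p/2$ when $p\ge3$, while in the plane it singles out the Geman–McClure loss $a=1$.

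**Key Words:** Bootstrap, Conditional test, Elliptical symmetry, Fisher-consistency, S-estimator

**AMS Subject Classification:** 62H15; 62F35; 62F40

## 1 Introduction

Elliptical distributions play two roles in robust statistics. As central models for estimation, they are usually given a density that decreases away from the centre. As a null hypothesis, they come with an arbitrary radial law. An estimator designed for the first role may therefore be used far outside its known range of validity when it is plugged into a test of ellipticity.

Bianco *et al.* (2015) replaced the sample mean and covariance matrix in the conditional test of Zhu and Neuhaus (2003) by Donoho–Stahel estimators or S-estimators. Their limit theory takes the consistency of these estimators as an assumption. For S-estimators, consistency was proved by Davies (1987) at elliptical laws with a non-increasing density generator. Tatsuoka and Tyler (2000) relaxed the ellipticity but kept monotonicity conditions on the density, and Davies' condition is still the one used in Lopuhaä *et al.* (2022, Theorem 3). The closest work on laws that are not unimodal is univariate. Freedman and Diaconis (1982) showed that redescending M-estimators of location can be inconsistent at symmetric multimodal laws, and they and Mizera (1994) studied the tuning constants that prevent this.

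It is thus natural to ask whether the test based on S-estimators has the right level at every elliptical law. There are reasons to hope so even if the scatter estimator is inconsistent. The sine statistic stays centred under any linear standardization, and the bootstrap recomputes the estimators in each resample. We show that the answer nevertheless depends on the tail of the loss. With a finite rejection point, the decision can be essentially a toss of a fair coin. With a suitable polynomial tail, the level is correct, and we determine the sharp range of breakdown points for which consistency holds.

Section 2 describes the procedure and Section 3 states the results. Appendix A contains two auxiliary lemmas, and the theorems are proved in Appendices B and C.

## 2 Test statistic and bootstrap method

Let $p\ge2$ and let $U=(U_1,\dots,U_p)^T$ be uniform on the unit sphere. The null hypothesis $\mathcal E_p$ consists of the laws of $X=\mu+R\,\Sigma^{1/2}U$, where $\Sigma$ is positive definite and $R>0$ is independent of $U$. Other recent tests of ellipticity are given in Albisetti *et al.* (2020), Babić *et al.* (2021) and Tang and Li (2024).

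We write the loss as $\rho(r)=1-h(r^2)$ and denote the weight function of the test by $w$. The following conditions are assumed throughout.

**A1.** The function $h:[0,\infty)\to[0,1]$ has a Lipschitz second derivative, $h(0)=1$, $h(\infty)=0$, and $h'(s)<0$ whenever $h(s)>0$.

**A2.** The function $w$ is a probability density on $\mathbb R$ with bounded support and bounded variation.

Fix $\delta\in(0,1)$. For $m\in\mathbb R^p$ and $V$ positive definite, put
$$M_P(m,V)=E_P\,h\big((X-m)^TV^{-1}(X-m)\big).$$
The pair $(m,V)$ is *feasible* if $M_P(m,V)\ge1-\delta$. The set of feasible pairs with smallest $\det V$ is denoted by $\mathcal S(P)$. We call the S-functional *Fisher-consistent* at $P\in\mathcal E_p$ if $\mathcal S(P)=\{(\mu,\sigma^2\Sigma)\}$ for some $\sigma>0$.

Let $P_n$ be the empirical law of an i.i.d. sample $X_1,\dots,X_n$. An S-estimator $(m_n,V_n)$ is any measurable selection from $\mathcal S(P_n)$. Its asymptotic breakdown point is $\min(\delta,1-\delta)$; see Maronna *et al.* (2006). If $\nu$ is the law of $tU$, where $t$ has density $w$ and is independent of $U$, the statistic of Bianco *et al.* (2015) is
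$$T_n=\int\Big\{\sqrt n\,P_n\sin\big[\xi^TV_n^{-1/2}(X-m_n)\big]\Big\}^2\nu(d\xi).$$

Their bootstrap sample is
$$X_i^*=\|V_n^{-1/2}(X_i-m_n)\|\,u_i,\qquad 1\le i\le n,$$
where the $u_i$ are independent copies of $U$. The estimators and the statistic are recomputed on it. Repeating this $N$ times gives $T^*_{n,1},\dots,T^*_{n,N}$, and the reported $p$-value is $L_n/(N+1)$, where
$$L_n=\#\{j:T^*_{n,j}\ge T_n\}.$$
We say that the test is *correctly calibrated* at $P$ if, for each $N$, $L_n$ converges in law to the uniform distribution on $\{0,\dots,N\}$.

**Remark 2.1.** An affine equivariant functional that is single-valued at an elliptical law is automatically Fisher-consistent there. The difficulty with S-functionals is that $\mathcal S(P)$ may consist of whole orbits of non-spherical solutions. This does not concern the explicitly defined Donoho–Stahel estimator, which is the one Bianco *et al.* (2015) finally recommend.

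## 3 Asymptotic behaviour under the null hypothesis

### 3.1 Losses with a finite rejection point

Suppose that $h(s)>0$ exactly when $s<1$. Any other finite rejection point reduces to this one by rescaling $w$. The main example is the biweight, $h(s)=(1-s)_+^3$.

For small $\eta>0$, let $\mathcal P_\eta$ be the set of spherical laws of $X=RU$ such that
$$\mathbb P(0<R\le\eta^2)=1-\delta-\eta,\qquad \mathbb P(1\le R\le1+\eta^2)=\delta+\eta .$$
We call these two parts the *core* and the *shell*. The set $\mathcal P_\eta$ contains laws with infinitely differentiable densities.

**Theorem 3.1.** *Assume that $h(s)>0$ exactly when $s<1$. Fix $p\ge2$, $\delta\in(0,1)$, $N\ge1$ and $\varepsilon>0$. There are positive constants $\eta_0,c,C$ such that the following holds for all $\eta<\eta_0$ and $P\in\mathcal P_\eta$.*

*a) Every $(m,V)\in\mathcal S(P)$ has $m=0$. The square roots $\ell_1\ge\dots\ge\ell_p$ of the eigenvalues of $V$ satisfy*
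$$c\le\ell_{p-1}\le\ell_1\le C,\qquad c\eta\le\ell_p\le C\eta .$$

*b) For samples from $P$,*
$$\liminf_{n\to\infty}\mathbb P(L_n=0)\ge\tfrac12-\varepsilon,\qquad \liminf_{n\to\infty}\mathbb P(L_n=N)\ge\tfrac12-\varepsilon .$$

Hence, at any nominal level $0<\alpha<N/(N+1)$, all limit points of the rejection probability are within $\varepsilon$ of $1/2$. The law $P$ is fixed as $n$ grows and has bounded support.

**Remark 3.1.** By a), the estimator finds the centre but fits a very flat ellipsoid. The standardized shell then lies near a segment of length of order $1/\eta$, whereas the bootstrap spreads it in all directions. Both statistics concentrate near $\delta/2$, but the bootstrap statistic fluctuates on a much smaller scale. This does not contradict Theorem 3.1 of Bianco *et al.* (2015), whose consistency assumption fails here.

**Remark 3.2.** The value $1/2$ is approached at extreme laws, but the inconsistency starts much earlier. Take the biweight with $p=2$ and $\delta=1/2$. Let $S=R^2$ equal $1/16$ with probability $1984/3311\approx0.6$, and $3/4$ otherwise. Then $M_P(0,I)=1/2$ and
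$$M_P\big(0,\mathrm{diag}(e^t,e^{-t})\big)=\tfrac12+\tfrac32\,t^2\,E\{S(1-S)(2S-1)\}+o(t^2).$$
The expectation is positive, so the S-functional is not Fisher-consistent at this mixture of two circles.

### 3.2 Losses with polynomial tails

For $a>0$, let $h_a(s)=(1+s)^{-a}$. The case $a=1$ is the loss $\rho(r)=r^2/(1+r^2)$ of Geman and McClure (1987).

**Theorem 3.2.** *a) The S-functional defined by $h_a$ and $\delta$ is Fisher-consistent at every $P\in\mathcal E_p$ if and only if*
$$a\le\frac p2\qquad\text{and}\qquad(1-\delta)^{1/a}\ge1-\frac{p}{2a+2}.\tag{1}$$

*b) More generally, let $h$ be convex, and let $(1+s)^{a+1}|h'(s)|$ be non-decreasing for some $a\in(p/2-1,\,p/2]$. If $1-\delta\ge h\big(p/(2a+2-p)\big)$, the S-functional is Fisher-consistent at every $P\in\mathcal E_p$.*

**Corollary 3.1.** *For $\delta=1/2$, condition (1) is equivalent to $a\le p/2$ when $p\ge3$, and to $a=1$ when $p=2$.*

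Once the estimator is under control, the level follows from standard expansions.

**Theorem 3.3.** *Let $h=h_a$, assume (1), and let $P\in\mathcal E_p$. If the second inequality in (1) is an equality, assume also that $R$ is not constant. Then the test is correctly calibrated at $P$.*

**Remark 3.3.** No density, unimodality or moment is required in these results. The Geman–McClure loss gives a correctly calibrated test on the whole of $\mathcal E_p$ for every $\delta\le1/2$ when $p\ge3$, and for every $\delta<1/2$ when $p=2$.

In the case excluded from Theorem 3.3, the estimator is consistent, but the constant $\beta$ in the Bahadur expansion used by Bianco *et al.* (2015) vanishes. We do not determine the level there. Nor do we claim that the condition in Theorem 3.2 b) is necessary outside the family $h_a$.

## Appendix A: Auxiliary results

If $(m_0,V_0)\in\mathcal S(F)$ and $\det V\le\det V_0$, then
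$$M_F(m,V)\le1-\delta,\quad\text{with equality if and only if }(m,V)\in\mathcal S(F).\tag{A.1}$$
Indeed, a strictly feasible pair remains feasible when $V$ is slightly shrunk. In particular, $m_0$ maximizes $M_F(\cdot,V_0)$.

The first lemma is the continuity argument of Lopuhaä (1989), without uniqueness.

**Lemma A.1.** *Let $F_n\to F$ weakly, where $F$ gives no mass to hyperplanes. Then $\mathcal S(F)$ is non-empty and compact, $\mathcal S(F_n)$ is non-empty for large $n$, and its points approach $\mathcal S(F)$.*

*Proof.* Choose $s_1$ with $h(s_1)\le(1-\delta)/2$. For a feasible pair, the ellipsoid $\{x:(x-m)^TV^{-1}(x-m)\le s_1\}$ has mass at least $(1-\delta)/2$. By tightness and the portmanteau theorem, for large $n$ the complement of a fixed ball and all slabs of a fixed small width have smaller $F_n$-mass. So the feasible pairs with bounded determinant lie in a fixed compact set of parameters, on which $M_{F_n}\to M_F$ uniformly.

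Moreover, $t\mapsto M_F(m,tV)$ is strictly increasing where it is positive, and tends to one. Thus feasible pairs for $F$ exist, and if $(m,V)$ is one of them and $t>1$, then $(m,tV)$ is eventually feasible for $F_n$. The claims follow, the first by taking $F_n=F$. ∎

For the next lemma, $h$ either has a finite rejection point or equals $h_a$. Put $\Psi(z)=-2h'(\|z\|^2)z$, with Jacobian $\dot\Psi$. Then $\Psi$, $\dot\Psi$ and $\|z\|\dot\Psi(z)$ are bounded, and $\dot\Psi$ is Lipschitz. Given a law $F$, define
$$D_V=E_F\dot\Psi(V^{-1/2}X),\qquad \phi_V(\xi)=E_F\cos(\xi^TV^{-1/2}X),$$
and let $k_V(x)\in L^2(\nu)$ be the function
$$k_V(x)(\xi)=\sin(\xi^TV^{-1/2}x)-\phi_V(\xi)\,\xi^TD_V^{-1}\Psi(V^{-1/2}x).$$
We allow observations with different laws, because the bootstrap keeps the radii fixed.

**Lemma A.2.** *Let $X_{n1},\dots,X_{nn}$ be independent, each symmetric about $0$. Assume that the average of their laws converges weakly to a law $F$ giving no mass to hyperplanes. Suppose that $\mathcal S(F)\subset\{0\}\times\mathcal K$, where $\mathcal K$ is a compact set of positive definite matrices on which $D_V$ is invertible. Suppose also that either (i) the $X_{ni}$ are uniformly bounded, or (ii) $\mathcal K=\{I\}$.*

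*Then $\mathcal W_n(V)=\sqrt n\,P_nk_V$ converges in law in $C(\mathcal K,L^2(\nu))$ to the centred Gaussian process $\mathcal W$ with the covariance of $k_V(X)$ under $F$. If $\bar V_n$ is a point of $\mathcal K$ nearest to $V_n$, then*
$$T_n=\|\mathcal W_n(\bar V_n)\|^2+o_{\mathbb P}(1).$$

*Proof.* We have $P_n\to F$ weakly in probability. By Lemma A.1, $m_n\to0$ and $V_n-\bar V_n\to0$ in probability. Also, $P_n\dot\Psi(V^{-1/2}X-y)$ and $P_n\cos(\xi^TV^{-1/2}X)$ converge uniformly on compact parameter sets.

An empirical process indexed by a bounded Euclidean set is asymptotically equicontinuous if its functions are Lipschitz in the index, uniformly in $x$. This follows from Hoeffding's inequality and chaining (van der Vaart and Wellner, 1996, Corollary 2.2.8). It applies to the functions $\Psi(V^{-1/2}x)$, which are centred because they are odd.

Let $y_n=V_n^{-1/2}m_n$. By (A.1), $P_n\Psi(V_n^{-1/2}X-y_n)=0$, so Taylor's formula gives
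$$\sqrt n\,y_n=D_{\bar V_n}^{-1}\sqrt n\,P_n\Psi(\bar V_n^{-1/2}X)+o_{\mathbb P}(1).$$
With $S_n(\xi)=\sqrt nP_n\sin(\xi^TX)$, the process defining $T_n$ is
$$\cos(\xi^Ty_n)\,S_n(V_n^{-1/2}\xi)-\sqrt n\sin(\xi^Ty_n)\,P_n\cos(\xi^TV_n^{-1/2}X).$$
Finite-dimensional convergence follows from Lindeberg's theorem. It remains to prove tightness of $S_n$ and to replace $V_n$ by $\bar V_n$ in it.

In case (i), $S_n$ is asymptotically equicontinuous on compact sets by the criterion above.

In case (ii), let $\nu'$ be the finite measure $\|\xi\|^{1-p}d\xi$ on a large ball. The map $x\mapsto\sin(\,\cdot^Tx)$ is bounded and continuous into $L^2(\nu')$. Hence the covariance operators of $S_n$ converge in trace norm, and $S_n$ is tight in $L^2(\nu')$. For $A$ near $I$, the operators $f\mapsto f(A\,\cdot)$ from $L^2(\nu')$ to $L^2(\nu)$ are uniformly bounded. They are strongly continuous in $A$, because continuous functions are dense. Therefore $S_n(V_n^{-1/2}\cdot)-S_n\to0$ in probability in $L^2(\nu)$. ∎

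## Appendix B: Proof of Theorem 3.1

Constants, and order symbols referring to $\eta\to0$, are uniform over $P\in\mathcal P_\eta$ and over the solutions. We use repeatedly that the density $f$ of $U_p$ is smooth and positive near $0$. An interval of length $t$ has $U_p$-probability at most $C\sqrt t$ if $p=2$, and at most $Ct$ if $p\ge3$.

### Step 1: Proof of a)

Define
$$g(t)=\int_{\mathbb R}h(t+z^2)\,dz,\qquad G(t)=t^{(p-1)/2}g(t).$$
The function $G$ is continuous and vanishes at $0$ and on $[1,\infty)$. Let $G_0=G(t_0)>0$ be its maximum.

Take $V=\mathrm{diag}(\ell_1^2,\dots,\ell_p^2)$, with decreasing entries and $\ell_p$ small. Write $U=((1-U_p^2)^{1/2}\Xi,U_p)$, where $\Xi$ is uniform on the unit sphere of $\mathbb R^{p-1}$ and independent of $U_p$. With $q=\sum_{i<p}\Xi_i^2/\ell_i^2$ and $U_p=\ell_pz$,
$$U^TV^{-1}U=q+z^2(1-\ell_p^2q).$$
This is less than one only if $q<1$ and $|z|<1$. Integrating over $z$ gives
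$$Eh(U^TV^{-1}U)=\{1+O(\ell_p^2)\}f(0)\,\ell_p\,Eg(q).$$
The direction of $(\ell_i\Xi_i)_{i<p}$ has the angular Gaussian density $q^{-(p-1)/2}/\prod_{i<p}\ell_i$ with respect to the law of $\Xi$. Changing variables, we get
$$Eh(U^TV^{-1}U)=\{1+O(\ell_p^2)\}\,f(0)\sqrt{\det V}\;E\,G\Big(1\Big/\sum_{i<p}\ell_i^2\Xi_i^2\Big).\tag{B.1}$$

Fix $\epsilon>0$, and choose $\ell_i^2=1/t_0$ for $i<p$ and $\sqrt{\det V}=(1+\epsilon)\eta/\{\delta f(0)G_0\}$. The shell contributes $(1+\epsilon+o(1))\eta$ to $M_P(0,V)$, and the core contributes $1-\delta-\eta-O(\eta^2)$. So this pair is feasible for small $\eta$. Consequently, every solution $(m,V)$ satisfies
$$\sqrt{\det V}\le(1+o(1))\,\frac{\eta}{\delta f(0)G_0}.\tag{B.2}$$

In particular $\ell_p\to0$, so every translate of the ellipsoid $\{x:x^TV^{-1}x<1\}$ has shell mass $o(1)$. Put $Z=V^{-1/2}X$ and $y_0=V^{-1/2}m$. Feasibility forces $Z-y_0\to0$ in probability on the core. By symmetry the same holds for $-Z-y_0$. Hence $y_0\to0$, and $Z\to0$ in probability on the core.

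The even function $y\mapsto Eh(\|Z-y\|^2)$ therefore has Hessian $2(1-\delta)h'(0)I+o(1)$ on the segment $[-y_0,y_0]$. It is strictly concave there, and by (A.1) it is maximal at both endpoints. Thus $m=0$.

Feasibility now gives $(\delta+\eta)Eh(U^TV^{-1}U)\ge\eta$. Together with (B.1) and (B.2), this shows that
$$\sqrt{\det V}\asymp\eta,\qquad E\,G\Big(1\Big/\sum_{i<p}\ell_i^2\Xi_i^2\Big)\to G_0 .$$
So, for a constant $C_1$, the sum $\sum_{i<p}\ell_i^2\Xi_i^2$ lies in $[1,C_1]$ with probability tending to one. The event $\Xi_1^2>1/2$ has positive probability, whence $\ell_1^2\le2C_1$. So does the event $\sum_{i<p-1}\Xi_i^2<1/(4C_1)$, whence $\ell_{p-1}^2\ge1/2$. It follows that $\ell_p\asymp\eta$, and a) is proved.

From now on, write $\mathcal S(P)=\{0\}\times\mathcal V$.

### Step 2: Solutions for the bootstrap law

Let $V\in\mathcal V$. Let $F_V$ be the law of $OV^{-1/2}X$, where $O$ is a Haar orthogonal matrix independent of $X$. Then
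$$M_{F_V}(m,A)=E_O\,M_P\big(V^{1/2}O^Tm,\;V^{1/2}O^TAOV^{1/2}\big).$$
The pair $(0,I)$ is feasible for $F_V$, so any $(m,A)\in\mathcal S(F_V)$ has $\det A\le1$. By (A.1) the integrand is at most $1-\delta$. By continuity it equals $1-\delta$ for every $O$, so all the pairs on the right belong to $\mathcal S(P)$.

This gives $m=0$ and $\det A=1$. Choosing $O$ to align the leading eigenvectors gives $\|V\|\,\|A\|\le C$. Hence, for a constant $C_2$,
$$\mathcal S(F_V)\subset\{0\}\times\mathcal K_0,\qquad \mathcal K_0=\{A>0:\det A=1,\ \|A\|\le C_2\}.$$

### Step 3: The limiting covariances

We consider two cases together. In the *sample case*, $Z=V^{-1/2}X$ with $V\in\mathcal V$. In the *bootstrap case*, $Z=A^{-1/2}OV^{-1/2}X$ with also $A\in\mathcal K_0$. We may take $V$ diagonal.

In both cases $\|Z\|\le C\eta$ on the core, and $c|U_p|/\eta\le\|Z\|\le C/\eta$ on the shell. The shell thus puts mass $O(\eta)$ on $\{\|Z\|<1\}$, and
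$$E\|\Psi(Z)\|=O(\eta),\qquad E\dot\Psi(Z)=-2(1-\delta)h'(0)I+O(\eta).$$
The invertibility condition of Lemma A.2 follows. Moreover, the covariance operator $\mathcal C$ of the corresponding $k$ differs by $O(\eta)$ in trace norm from the covariance operator $\mathcal C_0$ of $\sin(\,\cdot^TZ)$.

Let $\hat\nu(z)=\int\cos(\xi^Tz)\,\nu(d\xi)$. The function $x\mapsto E\cos(xU_p)$ has the bounded primitive $E\{\sin(xU_p)/U_p\}$. Integration by parts and A2 give $|\hat\nu(z)|\le C/(1+\|z\|)$. The non-zero eigenvalues of $\mathcal C_0$ are those of the kernel
$$K(z,z')=\int\sin(\xi^Tz)\sin(\xi^Tz')\,\nu(d\xi)=\tfrac12\{\hat\nu(z-z')-\hat\nu(z+z')\}$$
under the law of $Z$. So, with $Z'$ an independent copy of $Z$,
$$\operatorname{tr}\mathcal C_0=EK(Z,Z),\qquad\|\mathcal C_0\|_{HS}^2=EK^2(Z,Z'),\qquad\|\mathcal C_0\|_{op}\le\sup_zE|K(z,Z)|.$$
Note that $|K|\le C\eta$ when one argument is in the core. Since $E(1+|U_p|/\eta)^{-1}=O(\eta\log(1/\eta))$, in both cases
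$$\operatorname{tr}\mathcal C=\delta/2+O\big(\eta\log(1/\eta)\big).\tag{B.3}$$

*Sample case.* On the shell, the last coordinate of $Z$ is $RU_p/\ell_p$. The bounds on interval probabilities give $\|\mathcal C_0\|_{op}\le C\eta\log(1/\eta)$ for $p\ge3$, and $\|\mathcal C_0\|_{op}\le C\sqrt\eta$ for $p=2$.

We have $K(Z,Z')\ge1/4$ whenever $\|Z-Z'\|$ is below a small constant and $\|Z+Z'\|$ is above a large one. By a), for a small fixed $c_0$, this happens when both points are in the shell and the following event occurs.

- For $p\ge3$: $U_p\in[1/4,1/2]$, $|U_p-U_p'|\le c_0\eta$ and $\|\Xi-\Xi'\|\le c_0$. This has probability at least $c\eta$.
- For $p=2$, writing $U=(\sin\varphi,\cos\varphi)$: $\varphi\in[\sqrt\eta,1]$ and $|\varphi-\varphi'|\le c_0\eta/\varphi$. Then $|\cos\varphi-\cos\varphi'|\le2c_0\eta$, and the probability is at least $c\eta\log(1/\eta)$.

In every dimension, therefore,
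$$\|\mathcal C\|_{HS}\ge c\sqrt\eta,\qquad\|\mathcal C\|_{op}/\|\mathcal C\|_{HS}\to0.\tag{B.4}$$

*Bootstrap case.* Condition on both points being in the shell. Write $Y=OV^{-1/2}X=\varrho\,\Theta$, where the unit vector $\Theta$ is uniform and independent of $\varrho$, and
$$|U_p|/\ell_p\le\varrho\le|U_p|/\ell_p+C.$$
For $t\ge1$, the event $\|Y-Y'\|\le t$ implies $|\varrho-\varrho'|\le t$ and $\|\Theta-\Theta'\|\le2t/\varrho$. Given $Y$, these two events are independent. Their probabilities are at most $C(t\eta)^{1/2}$ and $C(t/\varrho)^{3/4}$, respectively. Since $E|U_p|^{-3/4}<\infty$,
$$\mathbb P(\|Y-Y'\|\le t)\le C(t\eta)^{5/4}.$$
Hence $E(1+\|Y-Y'\|)^{-2}\le C\eta^{5/4}$, and likewise for $Y+Y'$. Thus
$$\|\mathcal C\|_{HS}\le C\eta^{5/8}.\tag{B.5}$$

### Step 4: The bootstrap statistic

Let $\mathcal W^*$ be the process of Lemma A.2 for $F_V$ and $\mathcal K_0$, and put
$$Q(A)=\|\mathcal W^*(A)\|^2-E\|\mathcal W^*(A)\|^2 .$$
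By (B.5), $\|Q(A)\|_{L^2}\le C\eta^{5/8}$. On the support of $F_V$, the map $A\mapsto k_A(x)$ is bounded and has Lipschitz constant $O(1/\eta)$. Therefore
$$\|Q(A)-Q(A')\|_{L^2}\le C\|A-A'\|/\eta .$$

On a Gaussian chaos of order two, the exponential Orlicz norm is at most a universal multiple of the $L^2$ norm (Janson, 1997, Chapter 6). The entropy bound for that norm (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives
$$E\sup_{\mathcal K_0}|Q|\le C\int_0^{C\eta^{5/8}}\log\frac{C}{u\eta}\,du=O\big(\eta^{5/8}\log(1/\eta)\big).\tag{B.6}$$

Now fix a data sequence for which $P_n\to P$ weakly. By Lemma A.1, every subsequence has a further subsequence along which $(m_n,V_n)\to(0,V)$ for some $V\in\mathcal V$. Along it, the bootstrap observations satisfy Lemma A.2 (i) with $F=F_V$ and $\mathcal K=\mathcal K_0$. The bounds (B.3) and (B.6) are uniform in $V$. Markov's inequality, the portmanteau theorem and the reverse Fatou lemma then yield
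$$\limsup_{n\to\infty}\mathbb P\big(|T^*_{n,1}-\delta/2|\ge\eta^{9/16}\big)=O\big(\eta^{1/16}\log(1/\eta)\big).\tag{B.7}$$

### Step 5: The original statistic

The data decide which point of $\mathcal V$ the estimator approaches. We show that this choice is asymptotically independent of $\mathcal W_n$. The argument is of the kind used for stochastic programs with several optima (Shapiro, 1991). Until the last paragraph of the proof, $\eta$ is fixed.

Apply Lemma A.2 (i) with $\mathcal K=\mathcal V$, and define
$$\kappa(V)=\partial_tM_P(0,tV)\big|_{t=1}>0,\qquad\Gamma_n(V)=\frac{\sqrt n\,(M_{P_n}-M_P)(0,V)}{\kappa(V)}.$$
Let $t_n=(\det V_n/\det\bar V_n)^{1/p}$, which tends to one. By (A.1),
$$M_P(m_n,V_n/t_n)\le1-\delta=M_{P_n}(m_n,V_n),$$
$$M_{P_n}(0,t_nV)\le1-\delta=M_P(0,V)\qquad(V\in\mathcal V).$$
Use the mean value theorem in the scale, together with the asymptotic equicontinuity of $\sqrt n(M_{P_n}-M_P)$. The two inequalities give
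$$\max_{\mathcal V}\Gamma_n-o_{\mathbb P}(1)\le\sqrt n\,(1-t_n)\le\Gamma_n(\bar V_n)+o_{\mathbb P}(1).\tag{B.8}$$

The pair $(\Gamma_n,\mathcal W_n)$ converges to a continuous Gaussian pair $(\Gamma,\mathcal W)$. Its components are independent, because the first is built from even functions and the second from odd ones.

A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). To check the condition, suppose that $\Gamma(V)-\Gamma(V')$ has variance zero. The functions $h(x^TV^{-1}x)$ and $h(x^TV'^{-1}x)$ both vanish on most of the shell. They must therefore be positive multiples of each other on the support of $P$.

Choose a sphere in the support of the shell on which they are not identically zero. At a boundary point of their common positivity set on this sphere, both quadratic forms equal one. The forms thus agree along the ray through that point. Evaluating where this ray meets the core shows that the multiple is one. Since $h$ is injective on $[0,1]$, the forms agree on an open subset of the sphere, and $V=V'$.

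Let $\hat V$ be the maximizer of $\Gamma$. By (B.8) and the continuous mapping theorem,
$$T_n\xrightarrow{D}\|\mathcal W(\hat V)\|^2,\qquad\hat V\text{ independent of }\mathcal W .$$

Given $\hat V$, the limit has the law of $\sum_j\lambda_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal variables and the $\lambda_j$ are the eigenvalues of $\mathcal C$. By (B.4) and Lyapunov's theorem, its standardized version tends to $N(0,1)$ as $\eta\to0$, uniformly in $\hat V$. Its standard deviation is at least $c\sqrt\eta$, and its mean satisfies (B.3). So each of the events
$$T_n>\delta/2+\eta^{9/16},\qquad T_n<\delta/2-\eta^{9/16}$$
has lower limiting probability at least $1/2-o(1)$. Combining this with (B.7) and a union bound over the $N$ replicates proves b). ∎

## Appendix C: Proofs of Theorems 3.2 and 3.3

Let $\det V=1$, and choose coordinates in which $V^{-1}=\mathrm{diag}(b_1,\dots,b_p)$ with $b_1\ge\dots\ge b_p$. For $s>0$, put $y=V^{-1/2}m$, $x_i=sb_i$ and
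$$q_s=\|V^{-1/2}(\sqrt s\,U-m)\|^2,\qquad H(v)=v\Big(1-\sum_i\frac{y_i^2}{x_i+v}\Big).$$
For $c>0$, the equation $H(v)=c$ reads
$$\frac cv+\sum_i\frac{y_i^2}{x_i+v}=1.\tag{C.1}$$
It has a unique positive root $v_c$, and $H'(v_c)>0$.

The next identity belongs to the classical theory of potentials of ellipsoids, surveyed by Khavinson and Lundberg (2014). We include a short derivation.

**Lemma C.1.** *For $c>0$,*
$$E(c+q_s)^{-p/2}=\frac1{H'(v_c)\prod_i(x_i+v_c)^{1/2}}.$$

*Proof.* For $\tau>0$, consider
$$\int_{\mathbb R^p}e^{-\tau\|z\|^2}\big(c+\|V^{-1/2}z-y\|^2\big)^{-p/2}dz .$$
Evaluate it first in polar coordinates. Then evaluate it by inserting
$$A^{-p/2}=\Gamma(p/2)^{-1}\int_0^\infty t^{p/2-1}e^{-tA}dt,$$
integrating over $z$ and setting $t=\tau/u$. After cancelling $\pi^{p/2}/\Gamma(p/2)$, we obtain
$$\int_0^\infty e^{-\tau s}s^{p/2-1}E(c+q_s)^{-p/2}ds=\int_0^\infty\frac{e^{-\tau J(u)}\,du}{u\prod_i(b_i+u)^{1/2}},$$
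where $J(u)=c/u+\sum_iy_i^2/(b_i+u)$ is a decreasing bijection of $(0,\infty)$. By uniqueness of Laplace transforms, at $s=J(u)$,
$$s^{p/2-1}E(c+q_s)^{-p/2}=\Big\{u|J'(u)|\prod_i(b_i+u)^{1/2}\Big\}^{-1}.$$
Finally, $su=v_c$ and $u|J'(u)|=sH'(v_c)$. ∎

The main step is the following inequality. Its essential feature is that $\theta_0$ does not depend on $s$, so it can be integrated against any radial law.

**Lemma C.2.** *Let $p/2-1<a\le p/2$, $\gamma=2a+2-p$ and $0<s_0\le p/\gamma$. If $\det V=1$ and $(m,V)\ne(0,I)$, there is $\theta_0\in(0,1]$ such that*
$$Eh_a(q_s)<h_a\big(\theta_0s+(1-\theta_0)s_0\big)\qquad\text{for all }s>0.$$

*Proof.* Put $\omega=p/2-a=1-\gamma/2\in[0,1)$ and $s^*=p/\gamma$. Let $\lambda=\lambda(s)$ be the root of $H=1$. By (C.1), $\lambda(s)$ is non-increasing in $s$, and $\lambda\ge1$ with equality only if $m=0$.

For $v\ge\lambda$, (C.1) also gives
$$H(v)-1=(v-\lambda)\Big(1-\sum_i\frac{y_i^2}{x_i+\lambda}\,\frac{x_i}{x_i+v}\Big)\ge(v-\lambda)\,\frac{v+x_1/\lambda}{v+x_1}.\tag{C.2}$$
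Define
$$\Pi(v)=\Big(\frac{v+x_1/\lambda}{v+x_1}\Big)^{\gamma}\prod_i(x_i+v).$$
If $\omega>0$, we have the beta integral
$$h_a(q)=\frac1{B(\omega,a)}\int_1^\infty(c-1)^{\omega-1}(c+q)^{-p/2}dc .$$
Apply Lemma C.1, substitute $c=H(v)$ and use (C.2). This gives
$$Eh_a(q_s)\le\frac1{B(\omega,a)}\int_\lambda^\infty(v-\lambda)^{\omega-1}\Pi(v)^{-1/2}dv.\tag{C.3}$$
If $\omega=0$, Lemma C.1 and (C.2) with $v\downarrow\lambda$ give (C.3) with right side $\Pi(\lambda)^{-1/2}$.

We claim that there are functions $\theta$ and $\zeta$ of $\lambda$ alone, with $\theta$ positive and decreasing from $\theta(1)=1$, such that
$$\{Eh_a(q_s)\}^{-1/a}\ge\theta s+\zeta,\qquad\theta s^*+\zeta\ge1+s^*,\tag{C.4}$$
the second inequality being strict for $\lambda>1$. We use Hölder's inequality in the form
$$\prod_i(\alpha_i+\beta_i)^{r_i}\ge\prod_i\alpha_i^{r_i}+\prod_i\beta_i^{r_i},\qquad r_i\ge0,\quad\sum_ir_i=1,$$
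and the identity $\prod_ix_i=s^p$.

*Case $\gamma\le1$.* Here
$$\Pi(v)=(v+x_1/\lambda)^\gamma(v+x_1)^{1-\gamma}\prod_{i\ge2}(v+x_i)\ge\big(v+\lambda^{-1/s^*}s\big)^p .$$
So (C.3) gives the first part of (C.4) with $\theta=\lambda^{-1/s^*}$ and $\zeta=\lambda$. The second part is the tangent inequality at $1$ for the strictly convex function $\lambda^{-1/s^*}$.

*Case $1<\gamma\le2$.* Let $\chi=\{1+\gamma(\lambda-1)\}^{1/p}$. Bernoulli's inequality gives
$$(v+x_1)\Big(\frac{v+x_1/\lambda}{v+x_1}\Big)^\gamma=\frac{v+x_1}{\lambda^\gamma}\Big(1+\frac{(\lambda-1)v}{v+x_1}\Big)^\gamma\ge\frac{x_1+\chi^pv}{\lambda^\gamma}.$$
Hence $\Pi(v)\ge\lambda^{-\gamma}(s+\chi v)^p$. Now (C.3) gives the first part of (C.4) with
$$\theta=(\chi^\omega\lambda^{-\gamma/2})^{1/a},\qquad\zeta=\theta\chi\lambda .$$

For $\lambda>1$, put $\tau=\lambda/\chi^p$ and $d=1-1/\lambda$, so that $0\le1-\tau\le(\gamma-1)d$. Differentiating in $\lambda$,
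$$-s^*\lambda\,(\log\theta)'=1+\frac{\omega(1-\tau)}a,\qquad s^*\lambda\,\{\log(s^*+\chi\lambda)\}'=\frac{p+\gamma\tau}{\gamma+p/(\chi\lambda)}.$$
The first expression is positive. It is at most $1+\omega d$, because $a\ge\gamma/2\ge\gamma-1$. Since $\chi>1$, the second is strictly larger than
$$\frac{p+\gamma\tau}{p+\gamma-pd}\ge1+d\,\frac{p-\gamma(\gamma-1)}{p+\gamma}=1+d\Big(1-\frac{\gamma^2}{p+\gamma}\Big)\ge1+\omega d,$$
where we used $\gamma\le2\le p$. Thus $\theta$ decreases and $\theta\,(s^*+\chi\lambda)$ strictly increases from $1+s^*$. This proves (C.4).

Because $\theta\le1$ and $s_0\le s^*$, (C.4) implies
$$\{Eh_a(q_s)\}^{-1/a}\ge1+s_0+\theta(\lambda(s))\,(s-s_0).$$
If $m\ne0$, this is strict because $\lambda>1$. If $m=0$, then $V\neq I$, and it is strict because $\Pi(v)=\prod_i(x_i+v)>(s+v)^p$.

Finally, $\theta(\lambda(s))$ is non-decreasing in $s$. With $\theta_0=\theta(\lambda(s_0))$, we therefore have
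$$\theta(\lambda(s))(s-s_0)\ge\theta_0(s-s_0)$$
on both sides of $s_0$. ∎

**Proof of Theorem 3.2.** By equivariance, we may take $X=RU$, scaled so that $Eh(R^2)=1-\delta$. Fisher-consistency is then equivalent to
$$M_P(m,V)<1-\delta\quad\text{whenever }\det V=1\text{ and }(m,V)\ne(0,I).\tag{C.5}$$
Define $s_0$ by $h(s_0)=1-\delta$.

For b), write $h=\Phi\circ h_a$. Since $\Phi'(h_a(s))=(1+s)^{a+1}|h'(s)|/a$, the function $\Phi$ is concave and strictly increasing. The hypothesis on $\delta$ says that $s_0\le p/\gamma$. Jensen's inequality, Lemma C.2 and the convexity of $h$ give
$$Eh(q_s)\le\Phi\big(Eh_a(q_s)\big)<h\big(\theta_0s+(1-\theta_0)s_0\big)\le\theta_0h(s)+(1-\theta_0)(1-\delta).$$
Integrating against the law of $R^2$ proves (C.5).

For a), the second condition in (1) is $\gamma s_0\le p$, where $\gamma=2a+2-p$ may now have either sign. If $a>p/2-1$, sufficiency is a case of b). If $a\le p/2-1$, apply b) to $h_a$ with an exponent $a'>p/2-1$ close enough to $p/2-1$.

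For necessity, suppose first that $\gamma s_0>p$, and take $R^2=s_0$. We have
$$\Delta_z\,h_a(\|z\|^2)=-2a\,(1+\|z\|^2)^{-a-2}\,(p-\gamma\|z\|^2).\tag{C.6}$$
So $M_P(\cdot,I)$ has a positive Laplacian at $0$, and (C.5) fails.

Next suppose that $a>p/2$, and fix $m=0$ and $V\ne I$ with $\det V=1$. The angular Gaussian density gives $E(U^TV^{-1}U)^{-p/2}=1$. By Jensen's inequality,
$$\lim_{s\to\infty}\frac{Eh_a(q_s)}{h_a(s)}=E(U^TV^{-1}U)^{-a}>1 .$$
Choose $s_1>s_0$ with $Eh_a(q_{s_1})>h_a(s_1)$. Let $R^2$ take the values $s_1$ and $s_2<s_0$, with weights such that $Eh_a(R^2)=1-\delta$. As $s_2\to0$, the weight of $s_1$ has a positive limit, while $Eh_a(q_{s_2})-h_a(s_2)\to0$. So (C.5) fails for small $s_2$. ∎

**Proof of Corollary 3.1.** Here $s_0=2^{1/a}-1$. For $p=2$, the condition $\gamma s_0\le p$ reads $2^{1/a}\le1+1/a$, which holds exactly when $a\ge1$. Together with $a\le1$, this gives $a=1$.

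Let $p\ge3$ and $a\le p/2$. The condition is trivial if $\gamma\le0$. If $a\ge1$, then $s_0\le1$ and $\gamma\le2$. In the remaining case $p=3$ and $1/2<a<1$, so $s_0<3$ and $\gamma<1$. ∎

**Proof of Theorem 3.3.** By Theorem 3.2 and affine invariance, we may assume that $P$ is spherical with $\mathcal S(P)=\{(0,I)\}$. Then $D_I=\beta I$. With $Y=1/(1+R^2)$, (C.6) gives
$$p\beta=2a\{(p+\gamma)EY^{a+2}-\gamma EY^{a+1}\}.$$
By Lyapunov's inequality,
$$\frac{EY^{a+2}}{EY^{a+1}}\ge(EY^a)^{1/a}=(1-\delta)^{1/a}\ge\frac\gamma{p+\gamma}.$$
The first inequality is strict unless $R$ is constant. Our assumptions therefore give $\beta>0$.

Lemma A.2 (ii) shows that $T_n\xrightarrow{D}\|\mathcal W(I)\|^2$. For almost every data sequence, $(m_n,V_n)\to(0,I)$, and the average law of the bootstrap observations converges weakly to $P$. The same lemma gives the same limit for $T^*_{n,j}$, conditionally on the data. Hence $(T_n,T^*_{n,1},\dots,T^*_{n,N})$ converges in law to $N+1$ independent copies of $\|\mathcal W(I)\|^2$.

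It remains to exclude ties. On a sphere $\|\xi\|=t>0$, the second term of $k_I(x)(\xi)$ is linear in $\xi$, whereas $\sin(\xi^Tx)$ is not when $x\ne0$. So $k_I(x)\ne0$ for $x\ne0$, and $\|\mathcal W(I)\|^2$ has a continuous law. Consequently, $L_n$ is asymptotically uniform on $\{0,\dots,N\}$. ∎
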